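# ℓ¹ sparsity on a design and the estimation of edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this Note, we determine, up to logarithmic factors, how well an ℓ¹ penalized estimator can recover an edge when its orthonormal basis is chosen as well as possible. The model is Gaussian regression in dimension $d\ge2$, with fixed noise level and squared empirical loss. The basis and the weights may depend on the design, but not on the responses. For $C^2$ edges, the best rate is $n^{-2/(d+2)}$ on a randomly shifted grid, reached by a block Fourier basis, and $n^{-1/d}$ on a uniform random design, reached by a Haar basis. Both are slower than the rate $n^{-2/(d+1)}$ available to other estimators. For planar pixel images, soft thresholding in any real tight frame of bounded redundancy has maximal risk at least of order $n^{-1/2}$, already for one straight edge. So the curvelet rate $n^{-2/3}$ does not carry over to these frames.

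**Résumé**

**Parcimonie ℓ¹ sur un plan d'expérience et estimation de contours.** En régression gaussienne et pour la perte empirique, nous déterminons, à des logarithmes près, la meilleure vitesse d'estimation d'un contour $C^2$ par pénalisation ℓ¹ dans une base orthonormée ne dépendant que du plan. Elle vaut $n^{-2/(d+2)}$ sur une grille translatée au hasard et $n^{-1/d}$ sur un plan aléatoire uniforme.

## 1. Introduction

An ℓ¹ penalty gives adaptive estimators as soon as the target is sparse in a basis which is orthonormal for the empirical measure, see Loubes [12], and [8,13]. The basis is an input of this theory. Its scope therefore depends on which classes of functions admit a good basis once they are sampled.

The standard test case beyond smoothness classes is that of functions with a jump along a $C^2$ hypersurface. Wavelets then give the rate $n^{-1/d}$, whereas $n^{-2/(d+1)}$ is attainable [10]. In the plane and in continuous white noise, curvelet thresholding closes this gap up to logarithms [3], and shearlets are equally sparse [11]. There are also digital tight frames of curvelets with bounded redundancy [2]. For pixel data, however, the fast rate is known for procedures such as wedgelets [5], which select a partition from the data. The lower bounds known to us either concern particular systems [15] or stop at the information-theoretic limit [6].

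We optimize over all orthonormal bases on the design. The table gives the exponent $a$ of the rate $n^{-a}$, up to logarithms, for Gaussian noise of fixed level and squared empirical loss. The first line is classical. The other two are proved here, with matching upper and lower bounds.

| | Half-spaces | $C^2$ edges |
|---|---|---|
| Least squares on a net | $1$ | $2/(d+1)$ |
| Best basis, randomly shifted grid | $1/2$ | $2/(d+2)$ |
| Best basis, uniform random design | $1/d$ | $1/d$ |

On a grid, the obstruction is aliasing. Edges of different orientations share the same discrete frequencies but have few points in common, so they cannot all be sparse in one basis. This is an uncertainty principle in the spirit of [7,9], and we combine it with averages over rigid motions, as in discrepancy theory [1]. On a random design we use Maurey's empirical method, as in [14].

Section 2 describes the estimators and gives a general lower bound for their risk. Section 3 applies it to digital images, to regular designs and to random designs.

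## 2. Risk bounds for estimators with an ℓ¹ penalty

We observe $y=f+\sigma\varepsilon\in\mathbb R^n$, where $n\ge2$, $\varepsilon$ is standard Gaussian and $\sigma>0$ is fixed. Write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and product, and $\|f\|_n^2=|f|^2/n$. The risk of an estimator is $R(f)=\mathbf E_\varepsilon\|\hat f-f\|_n^2$. The constants $c$, $C$, and those hidden in $\lesssim$ and $\asymp$, never depend on $n$, on the frame or on the thresholds.

A *Parseval frame* is a finite family of nonzero vectors $u_j\in\mathbb R^n$ with $\sum_ju_ju_j^T=I$. It has *redundancy* $\rho$ if it has $\rho n$ elements. We call $|u_j|^2$ the *weight* of the direction $u_j/|u_j|$, so the weights add up to $n$. For thresholds $\lambda_j\in[0,\infty]$, set

$$\hat f=\sum_j\operatorname{sgn}\langle y,u_j\rangle\,\big(|\langle y,u_j\rangle|-\lambda_j\big)_+\,u_j.\tag{1}$$

When $\rho=1$, the vectors $\sqrt n\,u_j$ form an orthonormal basis for the empirical measure, with coefficients $\alpha_j(g)=\langle g,u_j\rangle/\sqrt n$. Then (1) is the penalized estimator of [12], with arbitrary weights:

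$$\hat f=\arg\min_g\Big\{\|y-g\|_n^2+2n^{-1/2}\sum_j\lambda_j|\alpha_j(g)|\Big\}.$$

More generally, a *coordinatewise estimator* is $\sum_j\zeta_j(\langle y,u_j\rangle)u_j$, where $(u_j)$ is an orthonormal basis and the $\zeta_j$ are arbitrary measurable functions.

For upper bounds we take $\rho=1$ and $\lambda_j=\sigma\sqrt{2\log n}$. A coordinate with mean $\mu$ then has quadratic risk at most $\sigma^2/n+\min(\mu^2,\sigma^2+\lambda_j^2)$, see [8]. Hence, with $\tau^2=(\log n)/n$, every decomposition $f=f_1+f_2+f_3$ gives

$$R(f)\lesssim\frac1n+\tau^2\,\#\{j:\alpha_j(f_1)\ne0\}+\tau\sum_j|\alpha_j(f_2)|+\|f_3\|_n^2.\tag{2}$$

For lower bounds, consider a random pair $(f,f')$ and put $D=f-f'$. Given $\Delta>0$, $T\ge1$ and $c_0>0$, call a unit vector $u$ *diffuse* if

$$\mathbf E\big[\langle D,u\rangle^2\mathbf 1\{|\langle D,u\rangle|\le T\}\big]\ge c_0\Delta .$$

The condition that we need is

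$$\mathbf E\|D\|_n^2\le\Delta,\quad\text{and in every Parseval frame the diffuse directions have total weight at least }c_0n.\tag{3}$$

**Proposition 1.** *Assume (3). Every estimator (1) satisfies*

$$\mathbf E[R(f)+R(f')]\ge\frac{c\,\Delta}{\rho T^2},\tag{4}$$

*where $c$ depends only on $c_0$ and $\sigma$. Every coordinatewise estimator satisfies, for all $a>0$,*

$$\mathbf E[R(af)+R(af')]\ge c_0^2\,a^2\,\Phi\Big(-\frac{aT}{2\sigma}\Big)\Delta,\tag{5}$$

*where $\Phi$ is the standard normal distribution function.*

*Proof.* Fix the pair, and put $X_j=\langle D,u_j\rangle$ and $W=n(R(f)+R(f'))$. As a function of $\mu=\langle f,u_j\rangle$, the mean of the $j$th thresholded coefficient has derivative

$$p_j(\mu)=\mathbf P\big(\big|\mu+\sigma\langle\varepsilon,u_j\rangle\big|>\lambda_j\big),$$

which is nondecreasing in $|\mu|$. Gaussian integration by parts gives $\mathbf E_\varepsilon[\hat f\varepsilon^T]=\sigma\sum_jp_ju_ju_j^T$. By Bessel's inequality,

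$$nR(f)\ge\sigma^2\sum_{j,k}p_jp_k\langle u_j,u_k\rangle^2\ge\sigma^2\sum_jp_j^2|u_j|^4 .$$

Let $\bar p_j\in[0,1]$ be the average of $p_j$ between $\langle f',u_j\rangle$ and $\langle f,u_j\rangle$. It is at most the larger of the two endpoint values, so $\sigma^2\sum_j\bar p_j^2|u_j|^4\le W$. Writing $\hat f'$ for the estimator under $f'$, the two biases give

$$\sum_j(1-\bar p_j)X_j^2=\big\langle D-\mathbf E_\varepsilon(\hat f-\hat f'),D\big\rangle\le\sqrt{2W}\,|D| .$$

Let $J$ index the diffuse directions of weight at least $c_0/(2\rho)$. Their total weight is at least $c_0n/2$. By the last two bounds and Cauchy–Schwarz,

$$\sum_{j\in J}X_j^2\mathbf 1\{|X_j|\le T|u_j|\}\le\sum_j(1-\bar p_j)X_j^2+T\sum_{j\in J}\bar p_j|u_j||X_j|\le\Big(\sqrt2+\frac T\sigma\sqrt{\frac{2\rho}{c_0}}\Big)\sqrt W\,|D| .$$

The left side has expectation at least $c_0^2n\Delta/2$, and $\mathbf E[\sqrt W|D|]\le(n\Delta\,\mathbf EW)^{1/2}$. This proves (4).

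For (5), the sum of the quadratic risks of any rule at two normal means $\mu,\mu'$ is at least $(\mu-\mu')^2\Phi(-|\mu-\mu'|/2\sigma)$. Add these two-point bounds over the diffuse coordinates. ∎

To check (3) we shall use a counting remark. The sum of a quadratic form over a Parseval frame is its trace. Suppose that $q(u)\le A|u|^2$ has trace at least $an$, and that $q'\ge0$ has trace at most $n$. The directions with $q\ge a/2$ have weight at least $an/(2A)$, and those with $q'>4A/a$ have weight at most $an/(4A)$. Therefore

$$\text{the directions with }q\ge a/2\text{ and }q'\le4A/a\text{ have weight at least }an/(4A).\tag{6}$$

## 3. Application to the estimation of edges

### 3.1. Edge models and designs

Let $d\ge2$ and let $\mathcal H$ be the class of indicators of open half-spaces. Let $\mathcal E\supset\mathcal H$ be the class of functions $g_0+g_1\mathbf 1_\Omega$ such that:

- $g_0$ and $g_1$ are $C^2$, with all derivatives of order at most two bounded by one;
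- $\Omega$ is the image under an isometry of a subgraph $\{x_d<h(x_1,\dots,x_{d-1})\}$, where $h$ is $C^2$, $|\nabla h|\le1$ and $\|\nabla^2h\|\le1$.

A function is identified with the vector of its values on the design. We consider two designs in $[0,1]^d$.

- **Regular design.** Here $n=N^d$ and the points are $(i+U)/N$, $i\in\{0,\dots,N-1\}^d$, with a single offset $U$, uniform on $[0,1)^d$.
- **Random design.** The $n$ points are independent and uniform.

The offset removes a degeneracy: a $C^2$ edge running along a layer of a fixed grid can split this layer arbitrarily. Frames, thresholds and rules $\zeta_j$ may be any measurable functions of the design, and $\bar R(f)$ denotes the mean of $R(f)$ over the design.

In both cases $\mathbf E\|g\|_n^2=\int_{[0,1]^d}g^2$. The $L^2$ entropies of $\mathcal H$ and $\mathcal E$ at a small scale $\eta$ are $\lesssim\log(1/\eta)$ and $\lesssim\eta^{-(d-1)}$. Least squares on a net therefore has risk $\lesssim(\log n)/n$ on $\mathcal H$ and $\lesssim n^{-2/(d+1)}$ on $\mathcal E$, compare [10].

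We also recall the performance of the *Haar basis* of the design. Put $\delta=\tau^{2/d}$ and $b=\tau^{2/(d+2)}$. For each dyadic cube of side at least $\delta$, take an orthonormal basis of the vectors which are supported in the cube, constant on its children and of sum zero. Add the normalized constant vector and complete the family arbitrarily.

Given $f\in\mathcal E$, subdivide all dyadic cubes of side at least $b$, and all those of side at least $\delta$ which meet $\partial\Omega$. Some function $f_1$, constant on the resulting cells, has squared $L^2$ error $\lesssim b^2+\delta$. It has $\lesssim b^{-d}+\delta^{1-d}$ nonzero coefficients. Since $b^2\le\delta$, (2) gives

$$\sup_{\mathcal E}\bar R\lesssim\Big(\frac{\log n}n\Big)^{1/d}.\tag{7}$$

Below, Fourier transforms use the kernel $e^{-2\pi\mathrm ix\cdot\xi}$. A vector $u$ indexed by $\{0,\dots,N-1\}^d$ thus has a $\mathbb Z^d$-periodic transform $\hat u$.

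### 3.2. Digital images

Take $d=2$ and $n=N^2$, and fix a compactly supported probability measure $\kappa$ on $\mathbb R^2$. In this subsection, $f$ stands for the vector

$$f_i=\int f\Big(\frac{i+z}N\Big)\kappa(dz),\qquad i\in\{0,\dots,N-1\}^2 .$$

A Dirac mass gives point samples, and the uniform law on $[0,1]^2$ gives pixel averages. Half-planes have polynomial covering numbers in $L^2$ of any probability measure, so the rate $(\log n)/n$ is still attainable on $\mathcal H$.

**Theorem 1.** *There is $c=c(\kappa,\sigma)>0$ such that, for every Parseval frame of redundancy $\rho$ and all thresholds, the estimator (1) satisfies*

$$\sup_{f\in\mathcal H}R(f)\ge\frac c{\rho\sqrt n}.$$

*The same bound, with $\rho=1$, holds for every coordinatewise estimator. The Haar basis achieves $\sup_{\mathcal H}R\le C\sqrt{(\log n)/n}$.*

*Proof.* The upper bound is obtained as in (7), since the vector $f$ differs from $f_1$ only within distance $C\delta$ of the edge.

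For the lower bound, take the half-planes $\{Nx\cdot\theta<t+1\}$ and $\{Nx\cdot\theta<t\}$, so that

$$D_i=\kappa\{z:t\le(i+z)\cdot\theta<t+1\}.$$

Choose $M\asymp N$ such that $D=0$ when $|t|>M$. Let $\theta$ and $t$ be independent and uniform on the circle and on $[-M,M]$. As $\int D_i^2\,dt\le\int D_i\,dt=1$, we have $\mathbf E\|D\|_n^2\le\Delta:=1/(2M)$.

For a unit vector $u$, put $X(\theta,t)=\langle D,u\rangle$ and split it into $X^\flat=X\mathbf 1\{|X|\le T\}$ and $X^\sharp=X-X^\flat$. Norms refer to $d\theta\,dt$, with $d\theta$ normalized. The Fourier transform in $t$, at a frequency $r>0$, is a function of $\xi=r\theta$:

$$\hat X(\xi)=\hat u(\xi)\,k(\xi),\qquad k(\xi)=\hat\kappa(\xi)\int_{-1}^0e^{-2\pi\mathrm i|\xi|t}\,dt .$$

The function $k$ is continuous. It is nonzero almost everywhere, because $\hat\kappa$ is analytic and $\hat\kappa(0)=1$. With $m=(1,0)$, we can thus fix a closed disc $V\subset(0,1)^2$ such that $k$ vanishes neither on $V$ nor on $V+m$.

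Let $G(\theta)=\int|X^\sharp(\theta,t)|\,dt$. On both discs,

$$|\hat u(\xi)|\lesssim|\widehat{X^\flat}(\xi)|+G(\xi/|\xi|).$$

Now $\hat u(\xi)=\hat u(\xi+m)$, so we may use the better of the two bounds. For $\xi\in V$ this gives

$$|\hat u(\xi)|^2\lesssim|\widehat{X^\flat}(\xi)|^2+|\widehat{X^\flat}(\xi+m)|^2+G\Big(\frac\xi{|\xi|}\Big)G\Big(\frac{\xi+m}{|\xi+m|}\Big).$$

The directions of $\xi$ and $\xi+m$ form a smooth coordinate system on the open upper half-plane. Integrate the last term in these coordinates, and the other two in polar coordinates with Plancherel's identity. We get

$$\int_V|\hat u|^2\lesssim\|X^\flat\|_2^2+\|X^\sharp\|_1^2\le\|X^\flat\|_2^2+\frac{\|X\|_2^4}{T^2}.\tag{8}$$

The form $q(u)=\int_V|\hat u|^2$ is at most $|u|^2$ and has trace $n\operatorname{area}(V)$. The form $q'(u)=\|X\|_2^2$ has trace at most $n$. If $T$ is a large enough constant, (8) shows that the directions given by (6) satisfy $\|X^\flat\|_2^2\ge c$. Since $\mathbf E(X^\flat)^2=\Delta\|X^\flat\|_2^2$, they are diffuse. So (3) holds, and we conclude by (4) and by (5) with $a=1$. ∎

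### 3.3. Regular design

In higher dimension, a grid allows a better basis than Haar's. Given an integer $1\le m\le N$, cut $\{0,\dots,N-1\}$ into intervals with lengths between $m$ and $2m$. On each product block, of sides $m_1,\dots,m_d$, take the real Fourier vectors

$$i\mapsto(\cos+\sin)\Big(2\pi\sum_lk_li_l/m_l\Big),\qquad0\le k_l<m_l .$$

After normalization they form the *block Fourier basis* of size $m$. For curved edges, the side of a block will be the square root of the finest resolved scale, as for wave atoms [4].

**Theorem 2.** *Consider the regular design in dimension $d\ge2$. For every Parseval frame of redundancy at most $\rho$ and all thresholds, the estimator (1) satisfies*

$$\sup_{\mathcal E}\bar R\ge\frac c\rho\,n^{-2/(d+2)},\qquad\sup_{\mathcal H}\bar R\ge\frac c\rho\,n^{-1/2}.$$

*The same bounds, with $\rho=1$, hold for every coordinatewise estimator. The block Fourier bases of sizes $\lfloor N^{2/(d+2)}\rfloor$ and $N$ achieve, respectively,*

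$$\sup_{\mathcal E}\bar R\le Cn^{-2/(d+2)}(\log n)^{d+3/2},\qquad\sup_{\mathcal H}\bar R\le Cn^{-1/2}(\log n)^{d+3/2}.$$

*The constants depend only on $d$ and $\sigma$.*

*Proof of the upper bounds.* Let $f\in\mathcal E$ and $b=n^{-1/(d+2)}$. The blocks correspond to boxes $Q$ with sides $\asymp b$, which partition the cube and do not depend on $U$. On each box replace $g_0$ and $g_1$ by their central values. On each of the $\lesssim b^{1-d}$ boxes meeting $\partial\Omega$, replace $\Omega$ by a tangent half-space $\{(x-x_Q)\cdot\theta_Q<0\}$ with $x_Q\in Q$. This alters a volume $\lesssim b^{d+1}$ per box, so the total squared $L^2$ error is $\lesssim b^2$.

On such a box, the indicator of the half-space is a 1-periodic square wave in the variable $(x-x_Q)\cdot\theta_Q/(2\operatorname{diam}Q)$. This variable has a bounded density when $x$ is uniform on $Q$. Truncating the Fourier series of the wave at degree $n$ therefore costs $\lesssim\operatorname{vol}(Q)/n$ in squared $L^2$ norm. What remains is a combination of exponentials $e^{2\pi\mathrm i\xi\cdot x}$ whose coefficients have ℓ¹ norm $\lesssim\log n$.

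On the design points of $Q$, any exponential is a combination of the discrete characters of the block with coefficients of ℓ¹ norm $\lesssim(\log n)^d$. This is the usual bound on the Dirichlet kernel, applied in each coordinate, and it holds however large $\xi$ is. Each edge box thus contributes $\lesssim b^{d/2}(\log n)^{d+1}$ to $\sum_j|\alpha_j|$.

Let $f_2$ be the approximation on the edge boxes, and $f_1$ the piecewise constant approximation on the others. By (2),

$$\bar R(f)\lesssim\tau^2b^{-d}+\tau\,b^{1-d/2}(\log n)^{d+1}+b^2\lesssim b^2(\log n)^{d+3/2}.$$

For $f\in\mathcal H$ and a single block, only the truncation is needed, and $\bar R(f)\lesssim\tau(\log n)^{d+1}$. ∎

*Proof of the lower bounds.* We check (3) for every $U$, with a pair whose law does not depend on $U$. Proposition 1 can then be averaged over $U$. For $d=2$, the proof of Theorem 1 does this: when $\kappa$ is the Dirac mass at $U$ we have $|\hat\kappa|=1$, so its constants are uniform. Assume now $d\ge3$, and dilate space by $N$, so that the design lies in $U+\mathbb Z^d$.

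*Step 1: a random layer of thin caps.* Fix a measurable $\chi:\mathbb R^{d-1}\to[0,1]$, vanishing outside $[0,1)^{d-1}$, with $\int\chi>0$. For $\ell\ge1$ and a small constant $c_1\le1$, put

$$w=c_1\ell^{-(d-2)/2},\qquad A=\operatorname{diag}(\ell,\dots,\ell,w),\qquad v=w\ell^{d-1}.$$

The constants in Steps 1 to 4 do not depend on $\ell$.

Let $S$ be the indicator of $\{(x',x_d):0\le x_d<\chi(x')\}$. For an orthogonal matrix $\omega$, set

$$s_\omega(x)=S(A^{-1}\omega^Tx),\qquad\Gamma_\omega=\omega(\ell\mathbb Z^{d-1}\times\{0\}).$$

Draw $\omega$ from the Haar measure, then $z$ uniformly in $\omega([0,\ell)^{d-1}\times[-M,M])$ with $M=2dN$, and independent uniform signs $\epsilon_k$. Define

$$D(x)=\sum_{k\in\Gamma_\omega}\epsilon_k\,s_\omega(x-z-k).$$

Then $\mathbf E\|D\|_n^2\le\Delta:=w/(2M)$. Modulo $\Gamma_\omega$, the point $z$ covers uniformly all positions at which the layer meets the design. The expectations in (3) are therefore independent of $U$, and we compute them with $U=0$.

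For a vector $u$, put

$$X_\omega(z)=\sum_xu(x)s_\omega(x-z),\qquad e_\omega(z)=\sum_{k\in\Gamma_\omega}X_\omega(z+k)^2,\qquad\|X\|^2=\mathbf E_\omega\int_{\mathbb R^d}X_\omega^2 .$$

The form $u\mapsto\|X\|^2/v$ has trace at most $n$. Split $X$ into $X^\flat=X\mathbf 1\{e\le T^2/6\}$ and $X^\sharp=X-X^\flat$. Given $(\omega,z)$, the variable $\langle D,u\rangle$ has second moment $e$ and fourth moment at most $3e^2$. Hence

$$\mathbf E\big[\langle D,u\rangle^2\mathbf 1\{|\langle D,u\rangle|\le T\}\big]\ge\tfrac12\mathbf E\big[e\,\mathbf 1\{e\le T^2/6\}\big]=\frac{\Delta\|X^\flat\|^2}{2v}.\tag{9}$$

*Step 2: good pairs and test functions.* Let $K_\omega=\omega A[-3,3]^d$. Call $(\omega,\omega')$ *good* if $K_\omega\cap K_{\omega'}\cap\mathbb Z^d=\{0\}$. A point $x\neq0$ lies in $K_\omega$ with probability $\lesssim w/|x|$, and never if $|x|>3\sqrt d\,\ell$. Two independent matrices thus fail to be good with probability

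$$\lesssim\sum_{0<|x|\le3\sqrt d\,\ell}\frac{w^2}{|x|^2}\lesssim w^2\ell^{d-2}=c_1^2 .$$

Fix $c_1$ so that this probability is at most $1/2$.

The distribution $\partial_d^dS$ is not zero. So there is $\Psi=\partial_d^d\Psi_0$, with $\Psi_0\in C_c^\infty((-1,2)^d)$, such that $\int S\Psi=1$. Put $\psi_\omega(x)=\Psi(A^{-1}\omega^Tx)$. We claim that

$$|\hat\psi_\omega|\lesssim v,\qquad\sup_\xi\ \mathbf E_\omega\sum_{m\in\mathbb Z^d}|\hat\psi_\omega(\xi+m)|\lesssim1.\tag{10}$$

The first bound is clear. For the second, write $\omega^T\xi=r(\theta',\theta_d)$ with $r=|\xi|$ and $(\theta',\theta_d)$ uniform on the sphere. From $|\hat\Psi(\eta)|\lesssim|\eta_d|^d(1+|\eta|)^{-2d-2}$ and $w\le\ell$ we obtain

$$|\hat\psi_\omega(\xi)|\lesssim v\,(wr)^d(1+wr)^{-d-2}(1+\ell r|\theta'|)^{-d}.$$

The last factor has mean $\lesssim(\ell r)^{1-d}$. Thus $\mathbf E_\omega|\hat\psi_\omega(\xi)|\lesssim w^d(1+w|\xi|)^{-d-1}$, and (10) follows since $w\le1$.

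*Step 3: a bilinear form.* For a bounded, compactly supported function $Y=Y_\omega(z)$, define a sequence on $\mathbb Z^d$ by $F_\omega Y=(Y_\omega*\psi_\omega)|_{\mathbb Z^d}$. Set

$$\mathcal B(Y,Y')=\mathbf E_{\omega,\omega'}\Big[\mathbf 1_{\rm good}\sum_{x\in\mathbb Z^d}F_\omega Y(x)\,F_{\omega'}Y'(x)\Big].$$

By Poisson's formula, $\widehat{F_\omega Y}(\xi)=\sum_m\hat Y_\omega(\xi+m)\hat\psi_\omega(\xi+m)$. By Parseval's identity,

$$|\mathcal B(Y,Y')|\le\int_{[0,1]^d}\mathbf E_\omega|\widehat{F_\omega Y}|\ \mathbf E_{\omega'}|\widehat{F_{\omega'}Y'}|\ d\xi .$$

Cauchy–Schwarz and (10) give $(\mathbf E_\omega|\widehat{F_\omega Y}(\xi)|)^2\lesssim v\,\mathbf E_\omega\sum_m|\hat Y_\omega(\xi+m)|^2$. For $Y=X$ we also have $|\hat X_\omega(\xi+m)|\le v|\hat u(\xi)|$, so that $\mathbf E_\omega|\widehat{F_\omega X}|\lesssim v|\hat u|$. Consequently

$$|\mathcal B(Y,Y')|\lesssim v\|Y\|\|Y'\|,\qquad|\mathcal B(X,X)|\lesssim v^2|u|^2.\tag{11}$$

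If $u$ is the coordinate vector at $x_0$, then $F_\omega X$ is supported in $x_0+K_\omega$ and equals $v$ at $x_0$. For a good pair, only $x=x_0$ contributes to $\mathcal B(X,X)$. The form $u\mapsto\mathcal B(X,X)/v^2$ therefore has trace at least $n/2$. By (6), in every Parseval frame, directions $u$ of total weight at least $cn$ satisfy

$$\mathcal B(X,X)\ge v^2/4,\qquad\|X\|^2\le Cv.\tag{12}$$

*Step 4: the large values contribute little.* For a good pair, the supports of $\psi_\omega(\cdot-z)$ and $\psi_{\omega'}(\cdot-z')$ share at most one lattice point, and none if $|z-z'|>C\ell$. Hence

$$|\mathcal B(X^\sharp,X^\sharp)|\lesssim\mathbf E_{\omega,\omega'}\iint_{|z-z'|\le C\ell}|X^\sharp_\omega(z)|\,|X^\sharp_{\omega'}(z')|\,dz\,dz'.$$

Write $z=z_0+k$ and $z'=z_0'+k'$, with $z_0,z_0'$ in fundamental domains of $\Gamma_\omega,\Gamma_{\omega'}$. For fixed $z_0,z_0'$, each $k$ is paired with boundedly many $k'$, and conversely. Cauchy–Schwarz in $(k,k')$ then gives

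$$|\mathcal B(X^\sharp,X^\sharp)|\lesssim\Big(\mathbf E_\omega\int_{\mathbb R^d/\Gamma_\omega}\sqrt e\ \mathbf 1\{e>T^2/6\}\Big)^2\le\frac{6\|X\|^4}{T^2}.$$

Since $\mathcal B(X,X)=\mathcal B(X^\sharp,X^\sharp)+\mathcal B(X^\flat,X+X^\sharp)$, (11) and (12) imply

$$v^2\lesssim v^2/T^2+v^{3/2}\|X^\flat\| .$$

For a large enough constant $T$, this forces $\|X^\flat\|^2\ge cv$. By (9), condition (3) holds, with constants $c_0$ and $T$ independent of $N$ and $\ell$.

*Step 5: choice of the caps.* For $\mathcal E$, take $\ell=N^{2/(d+2)}$ and $\chi$ smooth, with gradient and Hessian bounded by one. Then $D$ is the difference of the indicators of two subgraphs, one carrying the caps with $\epsilon_k=1$ and the other those with $\epsilon_k=-1$. In the original coordinates, their slopes are at most $w/\ell\le1$ and their Hessians at most $wN/\ell^2=c_1$. Both indicators belong to $\mathcal E$, and $\Delta\asymp w/N\asymp n^{-2/(d+2)}$.

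For $\mathcal H$, take $\chi=\mathbf 1_{[0,1)^{d-1}}$ and $\ell=LN$, with $L$ a large constant. Let $D'=D$ if the projection of $[0,N]^d$ on the layer falls within a single cap, and $D'=0$ otherwise. On the design, $D'$ is a difference of two elements of $\mathcal H$.

Given $\omega$ and the normal coordinate of $z$, the norm $|D|$ is fixed and the second case has probability $\lesssim1/L$. Thus $\mathbf E\|D-D'\|_n^2\lesssim\Delta/L$. For $L$ large, the directions with $\mathbf E\langle D-D',u\rangle^2>c_0\Delta/2$ have weight at most $c_0n/2$. So $D'$ satisfies (3) with $c_0/2$ in place of $c_0$, and $\Delta\asymp N^{-d/2}=n^{-1/2}$.

In both cases we conclude by (4) and by (5) with $a=1$. ∎

### 3.4. Random design

The block Fourier basis succeeds because a grid folds each high frequency onto a single lower one. A random design has no such structure, and the gain over Haar disappears.

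**Theorem 3.** *Consider the random design in dimension $d\ge2$. For every Parseval frame of redundancy at most $\rho$ and all thresholds, the estimator (1) satisfies*

$$\sup_{\mathcal H}\bar R\ge\frac{c\,n^{-1/d}}{\rho\,(\log n)^3}.$$

*Every coordinatewise estimator satisfies $\sup_{\mathcal E}\bar R\ge c\,n^{-1/d}(\log n)^{-3}$. The Haar basis achieves $\sup_{\mathcal E}\bar R\le C((\log n)/n)^{1/d}$. The constants depend only on $d$ and $\sigma$.*

*Proof.* The upper bound is (7). For the lower bounds, let $w=c_1n^{-1/d}$ with $c_1\le1$, and let

$$D(x)=\mathbf 1\{t\le x\cdot\theta<t+w\},$$

where $\theta$ and $t$ are independent and uniform on the sphere and on $[-d-1,d+1]$. This is a difference of two elements of $\mathcal H$, and $\mathbf E\|D\|_n^2=\Delta:=w/(2d+2)$ for every design. Norms of functions of $(\theta,t)\in S^{d-1}\times\mathbb R$ will refer to the measure $\nu=w^{-1}d\theta\,dt$, with $d\theta$ normalized.

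*Step 1: removal of the low frequencies.* The $d$th derivatives of test functions are dense in $L^2(\mathbb R)$. Fix such a derivative $\psi$, with $\|\psi\|_2=1$ and $\|\psi-\mathbf 1_{[0,1)}\|_2\le1/100$. Put $S(x)=\psi((x\cdot\theta-t)/w)$.

Let $\mathcal C$ be the positive operator on $L^2([0,1]^d)$ with kernel $\int S(x)S(x')\,d\nu$. Its trace is one. By Plancherel's identity in $t$ and the bound $|\hat\psi(r)|^2\lesssim|r|^{d-1}$,

$$\int g\,\mathcal Cg=w\iint|\hat g(r\theta)|^2|\hat\psi(wr)|^2\,dr\,d\theta\lesssim w^d\int g^2 .$$

Fix $c_1$ so that $n\|\mathcal C\|\le1/400$.

The matrix $\Sigma=(\int S(x_i)S(x_k)\,d\nu)_{i,k}$ has unit diagonal, and

$$\mathbf E\|\Sigma-I\|_{\rm HS}^2\le n^2\|\mathcal C\|_{\rm HS}^2\le n^2\|\mathcal C\|\le n/400 .$$

With probability at least $3/4$ we thus have

$$\|\Sigma-I\|_{\rm HS}^2\le n/100.\tag{13}$$

*Step 2: a sampling inequality.* We show that, with probability at least $3/4$, all the functions $F=\int\gamma S\,d\nu$ with $\gamma\in L^1(\nu)$ satisfy

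$$\sum_iF(x_i)^2\le43\,n\int_{[0,1]^d}F^2+C\|\gamma\|_1^2(\log n)^3.\tag{14}$$

By homogeneity, assume that $\|\gamma\|_1\|\psi\|_\infty=1$. Then $F$ is a mean of functions $\pm S/\|\psi\|_\infty$. On the cube, these are bounded by one, are $C/w$-Lipschitz in $x$ and in $(\theta,t)$, and vanish when $|t|>C$.

Let $\beta\in[n^{-1/2},1]$ be a power of two. Draw $\lceil C\beta^{-2}\log n\rceil$ of these functions independently, from the law which defines the mean. By Hoeffding's inequality on a grid of $n^C$ points, their average is uniformly within $\beta/8$ of $F$ with positive probability. Round the parameters $(\theta,t)$ to a fixed set of $n^C$ values. This shows that the functions $F$ have a deterministic uniform $\beta/4$-net of log-cardinality $\lesssim\beta^{-2}(\log n)^2$.

If $F_0$ is the element of the net close to $F$, then

$$\{|F|>\beta\}\subset\{|F_0|>3\beta/4\}\subset\{|F|>\beta/2\}.$$

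A fixed set of volume $p$ contains more than $2np+s$ design points with probability at most $e^{-s}$. A union bound therefore gives, with probability at least $3/4$, for all $F$ and $\beta$,

$$\#\{i:|F(x_i)|>\beta\}\le2n\operatorname{vol}\{|F|>\beta/2\}+C\beta^{-2}(\log n)^2 .$$

Inserting this in $\sum_iF(x_i)^2\le4+4\sum_\beta\beta^2\,\#\{i:|F(x_i)|>\beta\}$ yields (14).

*Step 3: diffuse directions.* Fix a design satisfying (13) and (14), and a Parseval frame. For a unit vector $u$, put $X=\langle D,u\rangle$ and $Y=\langle S,u\rangle$, so that $\|Y\|_2^2=u^T\Sigma u$. The quadratic forms $|(\Sigma-I)u|^2$ and $\|X-Y\|_2^2$ have traces at most $n/100$ and $n/10^4$. Hence directions of total weight at least $n/2$ satisfy

$$\tfrac12\le\|Y\|_2^2\le\tfrac32,\qquad\|X-Y\|_2\le\tfrac1{10}.$$

For such a direction, $\|X\|_2^2\le2$, so the set $\Lambda=\{|X|>T\}$ has $\nu(\Lambda)\le2/T^2$. Take $\gamma=Y\mathbf 1_\Lambda$ in (14). Then

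$$\|\gamma\|_2^2=\langle F,u\rangle,\qquad\int_{[0,1]^d} F^2\le\|\mathcal C\|\|\gamma\|_2^2,\qquad\|\gamma\|_1^2\le\nu(\Lambda)\|\gamma\|_2^2 .$$

It follows that

$$\|Y\mathbf 1_\Lambda\|_2^2\le\frac{43}{400}+\frac{2C(\log n)^3}{T^2}\le\frac14$$

when $T^2$ is a large enough multiple of $(\log n)^3$. Therefore $\|Y\mathbf 1_{\Lambda^c}\|_2\ge1/2$ and $\|X\mathbf 1_{\Lambda^c}\|_2\ge2/5$. This means that $u$ is diffuse, with $c_0=4/25$.

Condition (3) thus holds for a set of designs of probability at least $1/2$, and the law of the pair does not depend on the design. Averaging (4) gives the first claim. Averaging (5) with $a=1/T$ gives the second, since $a\mathcal H\subset\mathcal E$. ∎

The exact powers of $\log n$ in Theorems 1 to 3 remain open. The lower bounds do not cover bases selected from the responses, nor the Lasso over a redundant dictionary.

## References

[1] J. Beck, W. Chen, Irregularities of Distribution, Cambridge Univ. Press, Cambridge, 1987.

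[2] E. Candès, L. Demanet, D. Donoho, L. Ying, Fast discrete curvelet transforms, Multiscale Model. Simul. 5 (2006) 861–899.

[3] E. Candès, D. Donoho, New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities, Comm. Pure Appl. Math. 57 (2004) 219–266.

[4] L. Demanet, L. Ying, Wave atoms and sparsity of oscillatory patterns, Appl. Comput. Harmon. Anal. 23 (2007) 368–387.

[5] D. Donoho, Wedgelets: nearly minimax estimation of edges, Ann. Statist. 27 (1999) 859–897.

[6] D. Donoho, Sparse components of images and optimal atomic decompositions, Constr. Approx. 17 (2001) 353–382.

[7] D. Donoho, X. Huo, Uncertainty principles and ideal atomic decomposition, IEEE Trans. Inform. Theory 47 (2001) 2845–2862.

[8] D. Donoho, I. Johnstone, Ideal spatial adaptation by wavelet shrinkage, Biometrika 81 (1994) 425–455.

[9] M. Elad, A. Bruckstein, A generalized uncertainty principle and sparse representation in pairs of bases, IEEE Trans. Inform. Theory 48 (2002) 2558–2567.

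[10] A. Korostelev, A. Tsybakov, Minimax Theory of Image Reconstruction, Lecture Notes in Statist., vol. 82, Springer, New York, 1993.

[11] G. Kutyniok, W.-Q. Lim, Compactly supported shearlets are optimally sparse, J. Approx. Theory 163 (2011) 1564–1589.

[12] J.-M. Loubes, ℓ¹ sparsity and applications in estimation, C. R. Acad. Sci. Paris, Ser. I 344 (2007) 399–402.

[13] J.-M. Loubes, S. van de Geer, Adaptive estimation with soft thresholding penalties, Statist. Neerlandica 56 (4) (2002) 454–479.

[14] M. Rudelson, R. Vershynin, On sparse reconstruction from Fourier and Gaussian measurements, Comm. Pure Appl. Math. 61 (2008) 1025–1045.

[15] M. Schäfer, The role of α-scaling for cartoon approximation, arXiv:1612.01036, 2016.
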